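# Does the Pointwise Likelihood Decomposition of Flow Matching Need Integration by Parts?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Sun and Lin split the pointwise negative log-likelihood (NLL) of a flow model into an entropy, a conditional flow matching (CFM) loss and two residuals. Their proof expands the derivative of a KL divergence, substitutes two continuity equations and integrates by parts twice. We replace this calculation by a subtraction. We differentiate the mean log-density ratio along the conditional lines, and the mean density ratio, which is constant, along the model's trajectories. The difference of the two equations is the required identity. **The argument never evaluates the time derivative of either density, and it needs neither the assumed differentiability of the KL divergence nor the assumed absence of boundary terms.**

**Table 1.** What each proof uses.

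| | Han, Sun and Lin [1] | This paper (App. A.1) |
|---|---|---|
| Time derivatives of the densities | Evaluated from two continuity equations | Cancel unevaluated |
| Integrations by parts over $\mathbb R^d$ | Two | None |
| Vanishing boundary terms | Assumed | Not needed |
| Differentiating KL under the integral | Assumed | Avoided by one cutoff |
| Limit $\varepsilon\downarrow0$ | Dominated convergence | The same |

## 1 Introduction

Several alignment methods for flow models use the CFM loss of a sample in place of its NLL. Han, Sun and Lin [1, Thm. 4.3] give the exact error of this substitution. Their theorem rests on an identity that expresses a smoothed NLL through the inner product of a velocity gap and a score gap. In their proof, this inner product emerges after several terms have been separately transformed and recombined. We ask:

> *Can the product of the two gaps be seen directly, without computing how either density evolves?*

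It can. Let $X_t\sim q_t$ be the conditional line, with velocity $u$, and let $Y_t\sim p_t$ be the model's trajectory, with velocity $v$. Put $g=\log(q_t/p_t)$. Then $\mathrm{KL}(q_t\|p_t)=\mathbb E\,g(X_t,t)$ and $1=\mathbb E\,e^{g(Y_t,t)}$. Differentiating both under the expectation, and using $e^gp_t=q_t$, gives

$$
\frac{d}{dt}\mathrm{KL}(q_t\|p_t)=\mathbb E_{q_t}\big[\partial_tg+\langle u,\nabla g\rangle\big],\tag{1}
$$

$$
0=\mathbb E_{q_t}\big[\partial_tg+\langle v,\nabla g\rangle\big].\tag{2}
$$

Subtraction removes $\partial_tg$ and leaves $\mathbb E_{q_t}\langle u-v,\nabla g\rangle$. Since $\nabla g$ is the score gap, this is the entire calculation.

The paper makes two contributions.

- **A proof by cancellation.** The decomposition follows from (1) and (2), with no formula for either score and no divergence of either velocity.
- **Fewer analytic assumptions.** A cutoff that travels with the conditional lines justifies both differentiations. It creates a single error term, which the CFM loss itself controls.

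## 2 Related Work

**KL identities for two flows.** The formula for the derivative of the KL divergence predates [1]. Lu et al. [2, Thm. 3.1] give its integrated form for diffusion ODEs and split it into a matching loss and a remainder. Albergo, Boffi and Vanden-Eijnden [3, Lem. 2.21] give it for general transport equations, and Su et al. [4] apply it to flow matching. The theorem of [1] is restated in [5, Thm. A.3] with its original assumptions.

The shortest earlier derivation we know, found for example in [6, App. D.1], substitutes both continuity equations and integrates by parts against $\log(q_t/p_t)$ and $q_t/p_t$. Equations (1) and (2) are the trajectory counterparts of those two steps. We use the same two functions but keep their time dependence, so that there is nothing to expand or substitute. Our claim concerns the proof and its hypotheses, and not the identity.

**Densities along trajectories.** Following a log-density along an ODE is the basis of continuous normalizing flows [7]. Antipov et al. [8, Thm. 4.1] follow a log-density ratio in this way. Karatzas, Schachermayer and Tschiderer [9, App. B] use the same idea to differentiate a relative entropy. These calculations produce the divergence of a velocity, which [9] then integrates by parts. We instead differentiate a normalization, the classical device for showing that a statistical score has mean zero.

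**Localization.** Cutoffs are a standard way to justify entropy calculations; see, for example, [10, Lem. A.1], where the cutoff is fixed in space. Ours moves with the conditional lines, so it adds no term to (1).

## 3 Preliminaries

We fix a model $\theta$ and an endpoint $x_0\in\mathbb R^d$ and omit both from the notation.

### 3.1 Model Trajectories and Conditional Lines

A flow model is a random curve with $\dot Y_t=v(Y_t,t)$ and $Y_1\sim\mathcal N(0,I_d)$. Its marginal densities $p_t$ solve

$$
\partial_tp_t+\nabla\cdot(p_tv)=0.\tag{3}
$$

For $Z\sim\mathcal N(0,I_d)$, the conditional line is

$$
X_t=(1-t)x_0+tZ\ \sim\ q_t=\mathcal N\big((1-t)x_0,\,t^2I_d\big).
$$

It satisfies $\dot X_t=u(X_t,t)$ with $u(x,t)=(x-x_0)/t$. Note that $q_1=p_1$.

### 3.2 Differentiating Along a Curve

Write $D_b\varphi=\partial_t\varphi+\langle b,\nabla\varphi\rangle$, and let $(W_t,\rho_t,b)$ be either $(X_t,q_t,u)$ or $(Y_t,p_t,v)$. Suppose that $b$ is continuous, and that $\varphi\in C^1(\mathbb R^d\times(0,1))$ vanishes for $x$ outside a fixed ball.

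By the chain rule, $\varphi(W_t,t)$ has derivative $D_b\varphi(W_t,t)$. This is uniformly bounded on compact time intervals, so

$$
\frac{d}{dt}\mathbb E_{\rho_t}[\varphi]=\mathbb E_{\rho_t}[D_b\varphi].\tag{4}
$$

If the model is specified only as a classical solution of (3), formula (4) still holds. In that case, integrate over $x$ the product rule

$$
\rho\,D_b\varphi=\partial_t(\rho\varphi)+\nabla\cdot(\rho\varphi b),\tag{5}
$$

in which the field $\rho\varphi b$ has compact support.

## 4 The Pointwise Decomposition of NLL

**Setup.** As in [1], define the velocity gap $\Delta v=v-u$ and the score gap $\Delta s=\nabla\log q_t-\nabla\log p_t$. For $\varepsilon\in(0,1)$ and a positive weight $w$, put

$$
\ell_\varepsilon=\mathbb E_{q_\varepsilon}[-\log p_\varepsilon],
\qquad
\mathcal B_\varepsilon=-\log p_0(x_0)-\ell_\varepsilon,
$$

$$
\mathcal J_w^{[\varepsilon,1]}=\int_\varepsilon^1w(t)\,\mathbb E_{q_t}\|\Delta v\|^2\,dt,
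\qquad
\mathcal G_{\varepsilon,w}=\int_\varepsilon^1\mathbb E_{q_t}\langle\Delta v,\Delta s-w(t)\Delta v\rangle\,dt.
$$

The decomposition presupposes that its terms exist. We take this to mean that $\ell_\varepsilon$, $\mathcal J_w^{[\varepsilon,1]}$ and $\mathcal G_{\varepsilon,w}$ are finite Lebesgue integrals, the last two with respect to $q_t(x)\,dx\,dt$. It is enough to require this for $w=1$. Any other weight is then allowed unless its loss is infinite, in which case $\mathcal J+\mathcal G$ is undefined, here as in [1].

**Assumption 4.1 (Pathwise regularity).** *The field $v$ is continuous. The density $p_t(x)$ is positive and continuous on $\mathbb R^d\times(0,1]$, and $C^1$ on $\mathbb R^d\times(0,1)$.*

**Assumption 4.2 (Endpoint regularity).** *The function $\log p_t(x)$ is continuous at $(x,t)=(x_0,0)$. There are $C,\varepsilon_0>0$ and $m\ge1$ such that $|\log p_t(x)|\le C(1+\|x\|^m)$ for all $x$ and all $t\in[0,\varepsilon_0]$.*

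**Theorem 4.3 (The decomposition of Han, Sun and Lin).** *Under Assumptions 4.1 and 4.2, for each $\varepsilon\in(0,1)$ and each positive weight $w$,*

$$
\ell_\varepsilon=H(q_\varepsilon)+\int_\varepsilon^1\mathbb E_{q_t}\langle\Delta v,\Delta s\rangle\,dt,\tag{6}
$$

$$
-\log p_0(x_0)=H(q_\varepsilon)+\mathcal J_w^{[\varepsilon,1]}+\mathcal G_{\varepsilon,w}+\mathcal B_\varepsilon.\tag{7}
$$

*Here $H(q_\varepsilon)=\frac d2\log(2\pi e\,\varepsilon^2)$ is the Gaussian entropy, and $\mathcal B_\varepsilon\to0$ as $\varepsilon\downarrow0$.*

App. A.1 gives the complete argument.

## 5 Comparison with the Original Hypotheses

Assumption 4.2 and all the conclusions are those of [1]. The pathwise assumption of [1] has three parts: a positive strong solution of the continuity equation, a differentiable KL divergence, and no boundary terms. With "strong" read as "classical", Assumption 4.1 retains only the first part.

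A more permissive reading of [1] is possible. Its time integrals might exist only as iterated integrals, or its derivatives might fail to be jointly continuous, with each operation in its proof simply assumed valid. The same subtraction covers that reading, without a cutoff.

**Proposition 5.1 (The permissive reading).** *Theorem 4.3 remains true if Assumption 4.1 and the convention on integrals are replaced by the following conditions, all of which the proof in [1] uses. Here $g=\log(q_t/p_t)$.*

1. *The densities are positive and $C^1$ in $x$, and their continuity equations hold pointwise.*
2. *Both $\int q_tg\,dx$ and $\int q_t\,dx$ may be differentiated under the integral, and the former obeys the fundamental theorem of calculus on $[\varepsilon,1]$.*
3. *The fields $q_tgu$ and $q_tv$ leave no boundary term: their divergences integrate to zero.*

See App. A.2.

## 6 Conclusion

The velocity–score product in the decomposition is $D_vg-D_ug$, the difference between the derivatives of one function along two families of curves. Normalization makes the mean of the first vanish, while the mean of the second is the rate of change of the KL divergence. After localization, this proves the theorem for every positive classical solution that is regular at the endpoint and for which the terms of the statement exist.

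## A Proofs

Throughout, $g=\log(q_t/p_t)$. Directly from the definitions,

$$
\nabla g=\Delta s,\qquad e^gp_t=q_t,\qquad g(\cdot,1)=0,\qquad \mathbb E_{q_\varepsilon}[g]=\ell_\varepsilon-H(q_\varepsilon).
$$

### A.1 Proof of Theorem 4.3

Fix $\eta\in C_c^1(\mathbb R^d)$ with $\eta(0)=1$. For $R>0$, let

$$
\chi(x,t)=\eta\Big(\frac{x-(1-t)x_0}{Rt}\Big),\qquad\text{so that}\qquad\chi(X_t,t)=\eta(Z/R).
$$

Since $\chi$ is constant along the conditional lines, $D_u\chi=0$ and hence $D_v\chi=\langle\Delta v,\nabla\chi\rangle$. Also, $\mathbb E_{p_t}[\chi e^g]=\mathbb E\,\eta(Z/R)$ does not depend on $t$. The chain rule (4) therefore gives

$$
\begin{aligned}
\frac d{dt}\mathbb E_{q_t}[\chi g]&=\mathbb E_{q_t}[\chi D_ug],\\
0=\frac d{dt}\mathbb E_{p_t}[\chi e^g]&=\mathbb E_{q_t}\big[\chi D_vg+\langle\Delta v,\nabla\chi\rangle\big].
\end{aligned}
$$

Subtract the first line from the second, use $D_vg-D_ug=\langle\Delta v,\Delta s\rangle$, and integrate over $[\varepsilon,1)$. The upper endpoint contributes nothing, because $g(\cdot,t)\to0$ uniformly on balls as $t\uparrow1$. Thus

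$$
\mathbb E_{q_\varepsilon}[\chi g]
=\int_\varepsilon^1\mathbb E_{q_t}\big[\chi\langle\Delta v,\Delta s\rangle+\langle\Delta v,\nabla\chi\rangle\big]\,dt.
$$

Let $R\to\infty$. Then $\chi\to1$ pointwise and boundedly, and $\|\nabla\chi\|\le\|\nabla\eta\|_\infty/(R\varepsilon)$. The function $g(\cdot,\varepsilon)$ is $q_\varepsilon$-integrable because $\ell_\varepsilon$ exists. Both $\|\Delta v\|$ and $\langle\Delta v,\Delta s\rangle$ are integrable against $q_t\,dx\,dt$ because $\mathcal J_1^{[\varepsilon,1]}$ and $\mathcal G_{\varepsilon,1}$ exist. Dominated convergence yields (6).

We finish as in [1]. The integral in (6) equals $\mathcal J_w^{[\varepsilon,1]}+\mathcal G_{\varepsilon,w}$, so adding $\mathcal B_\varepsilon$ to both sides gives (7). By Assumption 4.2, $\log p_\varepsilon(X_\varepsilon)$ tends to $\log p_0(x_0)$ as $\varepsilon\downarrow0$. For $\varepsilon\le\varepsilon_0$, it is dominated by the integrable variable $C\big(1+(\|x_0\|+\|Z\|)^m\big)$. Hence $\mathcal B_\varepsilon\to0$. ∎

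### A.2 Proof of Proposition 5.1

Integrate (5) over $x$ for $(\rho,b,\varphi)=(q,u,g)$ and for $(\rho,b,\varphi)=(p,v,e^g)$. The fields under the divergence are $q_tgu$ and $q_tv$, so conditions 2 and 3 give equations (1) and (2). Subtracting these and integrating over $[\varepsilon,1]$ gives (6). The last paragraph of App. A.1 applies unchanged. ∎
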